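# Pruning and Sum-Rate Power Control with Minimum Rates: Beating the Worst Case of Geometric Programming Is Unique-Games-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients that prune a federated model to meet a deadline share the same spectrum. Choosing their pruning ratios is therefore a non-convex power control problem in which every link has a minimum rate. We determine the best polynomial-time worst-case guarantee for three such problems. We assume single-antenna links with arbitrary gains, interference treated as noise, and a given strictly feasible allocation.

For the weighted sum rate with unit total weight and a minimum signal-to-interference-plus-noise ratio (SINR) $\gamma_0$, the best additive loss is $\ln(1+1/\gamma_0)$. For every non-increasing cost $\chi$ of the attained fraction $\theta$ of a target SINR with $1-\theta\le\chi(\theta)\le\ln(1/\theta)$, the best factor is $\sup_\theta \ln(1/\theta)/\chi(\theta)$. For the joint choice of pruning ratios, processor frequencies and powers in hierarchical federated learning, under a mild condition on the number of dense steps, it is $-\ln(1-\bar\delta)/\bar\delta$, where $\bar\delta$ is the largest removable fraction of the payload.

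In each case, one convex program in logarithmic variables attains the guarantee. Any constant improvement is Unique-Games-hard, and hence NP-hard by the proof of the Unique Games Conjecture in a 2026 preprint.

## I. Introduction

Federated learning (FL) trains a shared model on data that stay with the clients [1]. Over a cellular uplink, a client may lack the time or energy to train and send the whole model. Pervej, Jin and Dai [2] address this with pruning-enabled hierarchical FL (PHFL). They derive a convergence bound and minimize its controllable terms over the pruning ratios, central processing unit (CPU) frequencies and transmission powers.

Two features make their formulation special. First, the macro cells reuse the spectrum, so a client that sends more weights forces other clients to prune more. Second, the pruning ratio is capped, so no client may be silenced. The problem is non-convex, and [2] applies successive convex approximation (SCA), which seeks a stationary point. This leaves open how much unnecessary pruning such a point can cause, and how much of it an efficient algorithm can avoid.

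The same question arises for the weighted sum rate with minimum rates, which corresponds to delivering as many weights as possible. The classical shortcut replaces $\ln(1+\mathrm{SINR})$ by $\ln\mathrm{SINR}$ and solves a geometric program (GP) [3]. It is usually regarded as a rough high-SINR approximation. We show that its worst-case additive loss cannot be improved in polynomial time, under Unique Games hardness. We prove the corresponding multiplicative statement for a class of costs and for PHFL.

### A. Related Work

Liu *et al.* optimized pruning with time-division access [4], and Pang *et al.* recently optimized pruning and bandwidth by block coordinate descent [5]. These models divide the radio resources among the clients, whereas [2] couples them through interference.

On the power control side, Kandukuri and Boyd [6] and Chiang *et al.* [3] developed the logarithmic change of variables that we use. Luo and Zhang proved that exact sum-rate maximization is NP-hard [7]. Qian *et al.* gave a global method without a polynomial time bound [8], and Tan *et al.* bounded the loss of tractable surrogates [9]. Convex reformulations [10] need structure in the gains, while fractional programming [11] gives monotone local improvement. See [12] for a survey. We know of no earlier hardness result that matches the guarantee of the GP.

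On the complexity side, Khot posed the Unique Games Conjecture [13], and a proof appears in the preprint [14]. We use the long-code and influence-decoding method of Khot *et al.* [15]. Our cyclic shift comes from the feedback vertex set reductions of Svensson [16] and of Guruswami and Lee [17]. In that problem, a single surviving cycle violates the constraint. A receiver, however, averages its interferers, and a client can attenuate its signal only partially. An exact constant therefore needs a different soundness argument.

### B. Our Contributions

Under the assumptions in Section III-A, we prove the following.

- For the weighted sum rate with an SINR floor, the additive loss $\ln(1+1/\gamma_0)$ of the GP is optimal (Theorem 1). The upper bound is elementary and known, and the converse is new.
- For every non-increasing shortfall cost between $1-\theta$ and $\ln(1/\theta)$, we find the exact approximation factor. The same GP is optimal for the whole class (Theorem 2).
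- For the joint problem of [2], including its energy constraint and outage term, we give one convex program with the optimal factor (Theorem 3). At the pruning cap and precision used in [2], this factor is $2.37$. A local minimum can lose a factor approaching $7.91$.

Section II defines the problems, and Section III states the results. Section IV gives the algorithms and proves the theorems from two gap lemmas. Section V discusses their scope, and Section VI concludes. The gap lemmas are proved in the appendices.

## II. System Model

### A. Wireless Network Model

There are $U$ clients with weights $\alpha_i\ge0$ that sum to one. In a hierarchy, $\alpha_i$ is the product of the aggregation weights above client $i$. With powers $0\le P_i\le P_i^{\max}$, noise powers $N_i>0$ and gains $g_{ij}\ge0$, the SINR is

$$\gamma_i=\frac{g_{ii}P_i}{I_i},\qquad I_i=N_i+\sum_{j\ne i}g_{ij}P_j. \tag{1}$$

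Here $g_{ij}$ is the gain from client $j$ to the receiver of client $i$. It is zero when they use different resource blocks. The rate is $r_i=\omega\log_2(1+\gamma_i)$, where $\omega$ is the bandwidth of a block.

The interference formula in [2] indexes each gain by the interferer's own base station. Our algorithms also cover that reading, while our hardness results use the usual cross gains in (1).

### B. Pruning-Enabled Training Round

We adopt the cost model of [2]. Client $i$ performs $\rho$ dense iterations and then $\kappa_0$ iterations with pruning ratio $\delta_i\in[0,\delta^{\rm th}]$, where $0<\delta^{\rm th}<1$. For $d$ parameters and floating point precision FPP, its payload and CPU load are

$$s_i=d[(1-\delta_i)(\mathrm{FPP}+1)+1],\qquad L_i=c_i[\rho+\kappa_0(1-\delta_i)].$$

Put

$$\mu=\frac{\mathrm{FPP}+1}{\mathrm{FPP}+2},\qquad \bar\delta=\mu\delta^{\rm th},\qquad x_i=1-\mu\delta_i\in[1-\bar\delta,1].$$

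Thus $x_i$ is the fraction of the full payload that is sent. At CPU frequency $0<f_i\le f_i^{\max}$, the deadline and energy constraints are

$$\text{(C1)}\quad \frac{L_i}{f_i}+\frac{s_i}{r_i}\le t^{\rm th},\qquad\qquad \text{(C2)}\quad c_i'L_if_i^2+\frac{P_is_i}{r_i}\le e_i^{\rm th},$$

where $c_i,c_i'>0$ are hardware constants. The SINR needed to meet the deadline and the success probability used in [2] are

$$\Gamma_i=2^{s_i/[\omega(t^{\rm th}-L_i/f_i)]}-1,\qquad p_i=\exp(-h_i\Gamma_i/\gamma_i), \tag{2}$$

where $h_i>0$ is the ratio of $g_{ii}$ to its mean. Constraint (C1) says that $L_i/f_i<t^{\rm th}$ and $\Gamma_i\le\gamma_i$.

### C. Problem Formulation

The **sum-rate problem**, with rates in nats, is

$$\text{(P1)}\qquad \max\ \sum_i\alpha_i\ln(1+\gamma_i)\quad\text{s.t.}\quad\gamma_i\ge\gamma_0\ \ \forall i.$$

Given targets $\gamma_i^*$, let $\theta_i=\min\{1,\gamma_i/\gamma_i^*\}$. For $\theta_0\in(0,1)$, the **shortfall problem** is

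$$\text{(P2)}\qquad \min\ \sum_i\alpha_i\chi(\theta_i)\quad\text{s.t.}\quad\theta_i\ge\theta_0\ \ \forall i.$$

The **joint problem** of [2], over $(\delta_i,f_i,P_i)$, is

$$\text{(P3)}\qquad \min\ \sum_i\alpha_i\big[\phi_1\delta_i+\phi_2(1/p_i-1)\big]\quad\text{s.t.}\quad\text{(C1), (C2)}\ \ \forall i.$$

All variables obey the bounds above, and OPT denotes the optimal value. We take the objective of (P3) as given and do not use the convergence bound behind it.

## III. Approximability Analysis

### A. Assumptions

1. The quantities $\gamma_0$, $\theta_0$, $\delta^{\rm th}$, FPP, $\rho$, $\kappa_0$, $\phi_1>0$ and $\phi_2\ge0$ are fixed rationals, and $\chi$ is a fixed function. The remaining data are rational inputs.
2. An allocation that meets the SINR floors, or (C1) and (C2), with relative slack $\varepsilon_0>0$ is supplied. Polynomial time means polynomial in the input length, $\log(1/\varepsilon_0)$ and $\log(1/\varepsilon)$, where $\varepsilon$ is the accuracy. For (P3), it also depends polynomially on $\max_i h_i$.
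3. In (P2), $\chi$ is non-increasing and
$$1-\theta\le\chi(\theta)\le\ln(1/\theta)\qquad(\theta_0\le\theta\le1). \tag{3}$$
4. In (P3), $\rho\ge\kappa_0/(\mathrm{FPP}+1)$. The settings in [2] satisfy this.

A *unique game* is a loopless multigraph with a label set $[R]$ and a bijection $\pi_e:[R]\to[R]$ on each oriented edge. Reversing an edge inverts its bijection. A labeling $\ell$ satisfies $e=(v,v')$ if $\pi_e(\ell(v))=\ell(v')$. The *value* is the largest fraction of edges that one labeling satisfies.

**Unique Games hardness** ([13], [14]). *For every $\varepsilon_{\rm UG}\in(0,1/2)$, there is an $R$ for which it is NP-hard to distinguish value at least $1-\varepsilon_{\rm UG}$ (Yes) from value at most $\varepsilon_{\rm UG}$ (No).*

We call a task *UG-hard* if this statement implies that it is NP-hard. We use nothing else from [14].

### B. Approximation Thresholds

**Theorem 1.** *Let Assumptions 1–2 hold, and put $\mathsf g=\ln(1+1/\gamma_0)$. A feasible solution of (P1) with value at least $\mathrm{OPT}-\mathsf g-\varepsilon$ can be found in polynomial time. Guaranteeing $\mathrm{OPT}-\mathsf g'$ for any constant $\mathsf g'<\mathsf g$ is UG-hard, even with equal weights.*

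**Remark 1.** With a floor of 0 dB, the threshold is exactly one bit/s/Hz per client.

**Theorem 2.** *Let Assumptions 1–3 hold, and put*
$$\mathsf r_\chi=\sup_{\theta_0\le\theta<1}\frac{\ln(1/\theta)}{\chi(\theta)}.$$
*A feasible solution of (P2) with cost at most $\mathsf r_\chi\mathrm{OPT}+\varepsilon$ can be found in polynomial time. Any smaller constant factor is UG-hard, even with equal weights and a common target.*

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold, and put*
$$\mathsf r=\frac1{\bar\delta}\ln\frac1{1-\bar\delta}.$$
*A feasible solution of (P3) with cost at most $\mathsf r\,\mathrm{OPT}+\varepsilon$ can be found in polynomial time. Any smaller constant factor is UG-hard, even with equal weights, identical hardware and inactive energy constraints.*

The converses follow from the next two lemmas. In both, $\mathbb E$ averages uniformly over the clients, $P_i^{\max}=2$, and the allocation $P_i\equiv1$ meets the stated floor with constant slack.

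**Lemma 1.** *For every $\gamma_0>0$ and $\epsilon\in(0,1)$, there are a constant $M_0$ and a polynomial-time reduction from unique games to networks with the following properties.*

- *Yes: some powers give $\gamma_i\ge\gamma_0$ for all $i$ and $\mathbb E\ln(1+\gamma_i)\ge M_0+\mathsf g-3\epsilon$.*
- *No: all powers with $\gamma_i\ge\gamma_0$ for all $i$ give $\mathbb E\ln(1+\gamma_i)\le M_0+\epsilon$.*

**Lemma 2.** *For every $\theta_0,\epsilon\in(0,1)$, there are a constant $\lambda>0$ and a polynomial-time reduction from unique games to networks with the following properties.*

- *Yes: some powers give $\gamma_i\ge\theta_0$ for all $i$, and $\gamma_i\ge1$ for all but a fraction $(1+\epsilon)\lambda/\ln(1/\theta_0)$ of the clients.*
- *No: all powers give $\mathbb E(1-\gamma_i)_+\ge(1-\epsilon)\lambda$.*

**Remark 2.** For intuition, follow a signal from each client to one of its interferers. The network in Lemma 2 needs an attenuation of about $\lambda$ per hop. A good labeling places one heavily pruned client on each revolution of this walk, and that client contributes $\ln(1/\theta_0)$. Without a good labeling, we show that it contributes only about $1-\theta_0$.

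**Corollary 1.** *Consider minimizing the weighted rate deficit $\sum_i\alpha_i[\ln(1+\gamma^*)-\ln(1+\gamma_i)]_+$ subject to $\gamma_i\ge\gamma_0$, for fixed $\gamma^*>\gamma_0$. In the sense of Theorem 2, its approximation threshold is*
$$\frac{\gamma^*}{1+\gamma^*}\cdot\frac{\ln(\gamma^*/\gamma_0)}{\ln[(1+\gamma^*)/(1+\gamma_0)]}.$$

*Proof.* Take $\chi(\theta)=\frac{1+\gamma^*}{\gamma^*}\ln\frac{1+\gamma^*}{1+\theta\gamma^*}$. It is convex in $\theta$ and concave in $\ln\theta$, with $\chi(1)=0$ and $\chi'(1)=-1$. This gives (3). Concavity in $\ln\theta$ also places the supremum at $\theta_0=\gamma_0/\gamma^*$. ∎

## IV. Problem Transformation and Solution

### A. Problem Transformation

**Lemma 3.** *In the variables $(\ln x_i,\ln f_i,\ln P_i)$, each $\ln(1/\gamma_i)$ is convex. Under Assumption 4, the feasible set of (P3) is convex, and each $1/p_i$ is convex on it.*

*Proof.* Log-convex functions are closed under sums, products and convergent power series with non-negative coefficients. Monomials in $(x,f,P)$ are log-convex in the new variables, and hence so are $s_i$ and $1/\gamma_i$. By Assumption 4, so is

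$$L_i=c_i\big[\rho-\kappa_0/(\mathrm{FPP}+1)+\kappa_0x_i/\mu\big].$$

As a function of $\ln\gamma$, the quantity $\ln\ln(1+\gamma)$ has the positive decreasing derivative $\gamma/[(1+\gamma)\ln(1+\gamma)]$. Thus $1/r_i$ is log-convex, and (C1) and (C2) are convex constraints.

Finally, expand $1/(t^{\rm th}-L_i/f_i)$ as a geometric series and the two exponentials in (2) as power series. This shows that $\Gamma_i$ and $1/p_i$ are log-convex. ∎

We keep the original constraints and minimize the following convex objectives:

$$\begin{aligned}
\text{for (P1):}\quad&\textstyle\sum_i\alpha_i\ln(1/\gamma_i),\\
\text{for (P2):}\quad&\textstyle\sum_i\alpha_i\max\{0,\ln(\gamma_i^*/\gamma_i)\},\\
\text{for (P3):}\quad&\textstyle\sum_i\alpha_i\big[(\phi_1/\mu)\ln(1/x_i)+\phi_2(1/p_i-1)\big].
\end{aligned}\tag{4}$$

The constraints confine the logarithmic variables to a box of polynomial width. By Assumption 2, the feasible set contains a ball of radius $2^{-\mathrm{poly}}$. Moreover, $1/p_i\le e^{h_i}$ on this set. The ellipsoid method [18] therefore returns a feasible $\varepsilon$-optimal point in polynomial time.

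### B. Proofs of Theorems 1–3

*Achievability.* On the respective feasible sets,

$$\ln\gamma\le\ln(1+\gamma)\le\ln\gamma+\mathsf g,\qquad \chi(\theta)\le\ln\frac1\theta\le\mathsf r_\chi\,\chi(\theta),\qquad \delta\le\frac1\mu\ln\frac1x\le\mathsf r\,\delta.$$

The last inequality holds because $-\ln(1-b)/b$ increases with $b$. The outage term is non-negative and is unchanged in (4). Comparing the minimizer of (4) with a true optimum gives all three guarantees.

*Converse of Theorem 1.* Apply Lemma 1 with $4\epsilon<\mathsf g-\mathsf g'$.

*Converse of Theorem 2.* Choose $\theta_1\in[\theta_0,1)$ that nearly attains $\mathsf r_\chi$. Apply Lemma 2 with $\theta_1$, and multiply the direct gains by the common target. In the Yes case, the cost is at most $(1+\epsilon)\lambda\chi(\theta_1)/\ln(1/\theta_1)$. In the No case, it is at least $(1-\epsilon)\lambda$ by (3). The ratio can be made arbitrarily close to $\mathsf r_\chi$.

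*Converse of Theorem 3.* Give all clients the same hardware. Let $\Gamma(x)$ be the required SINR in (2) at frequency $f^{\max}$, and put $G(x)=\Gamma(x)/\Gamma(1)$. As $t^{\rm th}\to\infty$, we have $G(x)\to x$ and $G'(x)\to1$ uniformly on $[1-\bar\delta,1]$. Fix $t^{\rm th}$ so that $|G'-1|\le\epsilon$.

Apply Lemma 2 with $\theta_0=G(1-\bar\delta)$, and multiply the direct gains by $\Gamma(1)$. Place one client in each macro cell, all on the same resource block. Choose $e_i^{\rm th}$ so large that (C2) is inactive. Choose $h_i$ so small that $\phi_2(e^{h_i}-1)\le\epsilon\phi_1\lambda$.

A payload fraction $x_i$ can now meet the deadline exactly when $G(x_i)\le\gamma_i$, where $\gamma_i$ is the SINR before scaling. In the Yes case, prune only the exceptional clients, at ratio $\delta^{\rm th}$. The cost is at most

$$\phi_1\lambda\big[(1+\epsilon)\delta^{\rm th}/\ln(1/\theta_0)+\epsilon\big].$$

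In the No case, $(1-\gamma_i)_+\le1-G(x_i)\le(1+\epsilon)\mu\delta_i$. Hence the cost is at least $\phi_1\lambda(1-\epsilon)/[(1+\epsilon)\mu]$. The ratio tends to $\mathsf r$ as $\epsilon\to0$.

To obtain rational inputs, round the direct gains up by a factor of at most $1+\epsilon\lambda$. This changes each shortfall by at most $\epsilon\lambda$ and leaves the limit unchanged. All gaps above are positive constants, so a sufficiently small additive error does not affect them. ∎

## V. Numerical Values and Discussions

Local optimality alone does not give the factor $\mathsf r$. Take two clients with $\phi_2=0$, $P_i\le1$ and the hardware of the last proof. Let their SINRs, divided by $\Gamma(1)$, be $P_1$ and $\theta_0(1+\nu)P_2/(P_1+\nu)$. The feasible payloads satisfy

$$G(x_2)\,(G(x_1)+\nu)\le\theta_0(1+\nu).$$

As $\nu\to0$ and $t^{\rm th}\to\infty$, this constraint and its derivatives tend to those of $x_1x_2\le1-\bar\delta$. At $(x_1,x_2)=(1,1-\bar\delta)$, each unit added to $x_2$ then removes $1/(1-\bar\delta)$ units from $x_1$. So this point is a local minimum whenever $\alpha_2/\alpha_1<1/(1-\bar\delta)$. In the limit, it costs $\alpha_2/\alpha_1$ times as much as $(1-\bar\delta,1)$.

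**Table I. Factors for (P3) with FPP = 32.**

| Pruning cap $\delta^{\rm th}$ | 0.5 | 0.7 | 0.9 |
|---|---|---|---|
| Optimal polynomial-time factor $\mathsf r$ | 1.37 | 1.67 | 2.37 |
| Factor approached by a local minimum | 1.94 | 3.12 | 7.91 |

A local method can be started from the solution of (4). It keeps the guarantee if it stays feasible and never worsens the true objective.

The converses concern worst-case gains in large networks. In Lemma 1, a small fraction of the Yes-case links also have very high SINRs. The results do not exclude better guarantees for pure geometric path loss or for typical fading realizations.

## VI. Conclusion

With minimum rates, the sum-rate, shortfall and joint pruning problems each have an explicit approximation threshold under the assumptions of Section III-A. One convex program in logarithmic variables attains each threshold, and improving on it is UG-hard. For PHFL, the threshold depends only on how much of its payload a client may discard.

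## Appendix A: Common Construction and Auxiliary Lemmas

**States.** Fix an integer $k\ge3$ and $q=2^{-J}\le1/2$. A *state* is $y=(v,z)$, where $v$ is a vertex of the game and $z\in\mathbb Z_k^R$. A random state has $v$ proportional to its degree and $z$ uniform. Norms refer to this distribution.

Independently, let $\xi\in\{0,1\}^R$ have independent entries of mean $q$. Write

$$y+\xi=(v,z+\xi),\qquad Kf(y)=\mathbb E_\xi f(y+\xi),\qquad \Delta f=f(y+\xi)-f(y).$$

A *$Q$-step* follows a uniform edge $e=(v,v')$ to the state $(v',z')$ with $z'_{\pi_e(j)}=z_j$. Its Markov operator $Q$ is self-adjoint. The *degree* of a character of $\mathbb Z_k^R$ is its number of non-zero frequencies. We write $f^{\le D}$ and $f^{>D}$ for the corresponding parts of $f(v,\cdot)$.

**Clients.** For each pair $(y,\xi)$, create $\lceil4/\nu\rceil\deg(v)(1/q-1)^{R-|\xi|}$ clients. Here $\nu$ is the common noise power and $|\xi|$ counts the ones in $\xi$. A uniform client then carries a pair with the distribution above. Let $\bar P(y)$ be the mean power of the clients at state $y$.

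Each receiver will hear a specified average of $\bar P$, with its own client's term deleted. That term is at most $\nu/2$. Therefore

$$I_i=(\text{specified average of }\bar P)+\nu_i,\qquad \nu/2\le\nu_i\le\nu. \tag{5}$$

In both reductions, $\varepsilon_{\rm UG}\le q$ is chosen after all other constants. Thus $R$ is constant and the network has polynomial size. In the Yes case, $\ell$ is a labeling that violates at most a fraction $\varepsilon_{\rm UG}$ of the edges. We write $z_\ell\in\{0,\dots,k-1\}$ and $\xi_\ell$ for the entries at coordinate $\ell(v)$.

**Lemma 4.** *The operators $Q$ and $K$ have a common orthonormal eigenbasis in which each function has a single degree. If $\zeta_K$ is an eigenvalue of $K$ at degree $m$ and $w\in[0,1]$, then*
$$|\zeta_K|\le(1-4q/k^2)^m,\qquad |1-w\zeta_K|\le k^2(1-|w\zeta_K|).$$

*Proof.* The character with frequencies $(n_j)$ has eigenvalue $\prod_j(1-q+qe^{2\pi\mathrm in_j/k})$. The self-adjoint operator $Q$ preserves the multiset of frequencies, which gives the basis.

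A factor $\zeta$ with $n_j\ne0$ satisfies $|1-\zeta|\le2q$ and

$$1-|\zeta|\ge q(1-q)(1-\cos(2\pi/k))\ge4q/k^2.$$

This proves the first bound. The inequality $|1-\zeta|\le k^2(1-|\zeta|)$ holds for each factor and for $w$. It passes to products because $|1-\zeta\zeta'|\le|1-\zeta|+|\zeta||1-\zeta'|$. ∎

With coefficients taken in this basis, every real $f$ satisfies

$$\mathbb E(\Delta f)^2=2\sum|\hat f|^2\,\mathrm{Re}(1-\zeta_K). \tag{6}$$

**Lemma 5.** *Suppose that the game has value at most $q$. If $\psi=Qf$ and $|f|\le b$, then for every integer $D\ge1$,*
$$\mathbb E(\Delta\psi^{\le D})^4\le80(9k)^DD^2b^4q^2.$$

*Proof.* Let $\iota_{v,j}$ be the squared Fourier mass of $\psi^{\le D}(v,\cdot)$ on characters that involve coordinate $j$. Define $\iota'_{v,j}$ in the same way for $f$. Each sums over $j$ to at most $Db^2$. Convexity gives $\iota_{v,j}\le\mathbb E_{e=(v,v')}\iota'_{v',\pi_e(j)}$.

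Label the vertices independently, giving $v$ the label $j$ with probability at least $(\iota_{v,j}+\iota'_{v,j})/(2Db^2)$. The expected satisfied fraction is at most $q$, so

$$\mathbb E_v\sum_j\iota_{v,j}^2\le\mathbb E_e\sum_j\iota_{v,j}\iota'_{v',\pi_e(j)}\le4D^2b^4q.$$

For fixed $v$ and $\xi$, the function $\Delta\psi^{\le D}$ has degree at most $D$ in $z$. Its mean square is at most $4\sum_j\xi_j\iota_{v,j}$. Hypercontractivity [19, Thm. 10.21] states that a real function $\varphi$ of degree at most $D$ on uniform $\mathbb Z_k^R$ satisfies $\mathbb E\varphi^4\le(9k)^D(\mathbb E\varphi^2)^2$. The claim now follows from

$$\mathbb E\Big(\sum_j\xi_j\iota_{v,j}\Big)^2\le q^2D^2b^4+q\,\mathbb E_v\sum_j\iota_{v,j}^2\le5D^2b^4q^2.\qquad∎$$

## Appendix B: Proof of Lemma 1

Fix $k\ge\max\{3,\mathsf g/\epsilon\}$. Take $M$ large with $e^M$ an integer, and choose $q\in(\epsilon/(2M),\epsilon/M]$. Set

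$$\nu=e^{-kM},\qquad g_{ii}=\gamma_0e^M,\qquad M_0=M+\ln\gamma_0.$$

Let $\mathbf 1$ be the all-ones vector. A client with pair $(y,\xi)$ hears

$$I_i=\tfrac12Q^2\bar P(y+\mathbf 1)+\tfrac12Q^2\bar P(y+\mathbf 1-\xi)+\nu_i.$$

Unit powers give $\gamma_i\ge\gamma_0e^M/2$, so they meet the floor with slack.

### A. Yes Case

Put $P^*(y)=e^{-M(k-1-z_\ell)}$. Let $\beta(v)$ be the probability that two steps from $v$ use a violated edge. Then $Q^2P^*\le P^*+\beta$, and we may assume $\mathbb E\beta\le2\varepsilon_{\rm UG}\le\nu$.

Define a function of $v$ by

$$b=\sum_{n\ge0}e^{-(n+1)M}Q^{2n}(\beta+\nu).$$

It satisfies $e^Mb=Q^2b+\beta+\nu$, $0\le b\le1$ and $\mathbb Eb\le4e^{-M}\nu$. With $P_i=P^*(y)+b(v)\le2$,

$$I_i\le\tfrac12P^*(y+\mathbf1)+\tfrac12P^*(y+\mathbf1-\xi)+e^Mb\le e^MP_i.$$

Thus every client has $\gamma_i\ge\gamma_0$, and hence rate at least $\ln\gamma_0+\mathsf g$.

If $z_\ell=k-1$ and $\xi_\ell=0$, then $P_i\ge1$ and $I_i\le e^M(\nu+b)$. Such a client has $\ln\gamma_i\ge\ln\gamma_0+kM-b/\nu$. These clients form a fraction $(1-q)/k$. For large $M$, it follows that

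$$\mathbb E\ln(1+\gamma_i)\ge\ln\gamma_0+(1-1/k)\mathsf g+(1-q)M-4e^{-M}\ge M_0+\mathsf g-3\epsilon.$$

### B. No Case

Fix feasible powers. The floor gives $P_i\ge e^{-M}\nu/2$, so $|\ln P_i|\le(k+2)M$.

Draw a uniform client $i$, and choose $y_0$ from $y+\mathbf1$ and $y+\mathbf1-\xi$ by a fair coin. Take two $Q$-steps to $y_1$ and $y_2$, and draw a uniform client $i'$ at $y_2$. Then $i'$ is uniform among all clients, and $Z=\ln(P_{i'}/I_i)$ satisfies

$$\mathbb Ee^Z\le1,\qquad \mathbb E\ln\gamma_i=M_0+\mathbb EZ\le M_0. \tag{7}$$

If $\mathbb EZ\le-\mathsf g$, the mean rate is at most $M_0$ and we are done. Otherwise,

$$\mathbb E|Z|=2\mathbb EZ_+-\mathbb EZ\le C_1:=2+\mathsf g.$$

Let $H(y)$ be the mean log-power at $y$, and put $X=Q^2H$. Conditional Jensen inequalities give

$$\mathbb E|X(y_0)-\ln I_i|\le C_1,\qquad \mathbb E|QH(y_1)-\ln I_i|\le C_1. \tag{8}$$

The second bound implies $\mathbb E|\ln P_{i'}-QH(y_1)|\le2C_1$. By reversibility, $\mathbb E[QH(y_1)\mid i']=X(y_2)$. Since $i'$ is uniform, we get $\mathbb E|\ln P_i-X(y)|\le2C_1$. Using the first bound of (8) for the two outcomes of the coin, we obtain

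$$\mathbb E|\Delta X|\le2C_1,\qquad \mathbb E|\ln\gamma_i-M_0|\le4C_1+\mathbb E|X(y)-X(y+\mathbf1)|. \tag{9}$$

Put $\psi=X/M$. It is bounded by $k+2$, and Lemma 5 applies to it. In the rest of this appendix, $C$ depends only on $k,\gamma_0,\epsilon$, and $C_D$ may also depend on $D$.

By (9), $\mathbb E|\Delta\psi|\le Cq$. By boundedness, $\mathbb E(\Delta\psi)^2$ and $\mathbb E|\Delta\psi|^{4/3}$ are also at most $Cq$. For $4qD\le k^2$, Lemma 4 and (6) give $\|\psi^{>D}\|^2\le C/D$. For the low degrees, orthogonality, Hölder's inequality and Lemma 5 give

$$\frac{8q}{k^2}\|\psi^{\le D}-\psi^{\le0}\|^2\le\mathbb E(\Delta\psi^{\le D})^2=\mathbb E[\Delta\psi\,\Delta\psi^{\le D}]\le C_Dq^{3/4}q^{1/2}.$$

Hence $\|\psi-\psi^{\le0}\|^2\le C/D+C_Dq^{1/4}$. This is arbitrarily small if we take first $D$ and then $M$ large.

The function $\psi^{\le0}$ depends only on $v$. Thus (9) yields $\mathbb E|\ln\gamma_i-M_0|=o(M)$, uniformly over the game and the powers. By Markov's inequality, for large $M$,

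$$\mathbb E\ln(1+1/\gamma_i)\le e^{-M/2}+\mathsf g\Pr\{\ln\gamma_i<M/2\}\le\epsilon.$$

Adding this to (7) proves the claim. ∎

## Appendix C: Proof of Lemma 2

Put $a=\theta_0^{1/k}$. Choose $k$ so large that

$$(1+\epsilon)(k-1)(1-a)>\ln(1/\theta_0). \tag{10}$$

By using a slightly larger floor in the construction, we may assume that $a$ is rational. With $q=2^{-J}$ small, set

$$\lambda=(1-1/k)(1-a)q,\qquad \nu=\frac{\theta_0(1-a)q}{2k},\qquad g_{ii}=1-\lambda.$$

A *$W$-step* draws an index $j\in\{1,\dots,J\}$ and performs $2\cdot4^j$ $Q$-steps. The index has probability $2^{-j}$ for $j<J$ and $2^{1-J}$ for $j=J$. This is a form of discrete subordination [20]. The eigenvalues of $W$ lie in $[0,1]$.

A client with pair $(y,\xi)$ hears

$$I_i=W\bar P(y+\xi)+\nu_i.$$

For small $q$, unit powers give $\gamma_i\ge(1-\lambda)/(1+\nu)>\theta_0$.

### A. Yes Case

Put $P^*(y)=a^{z_\ell}\in[\theta_0/a,1]$. Call $v$ *good* if a $W$-step from $v$ uses a violated edge with probability at most $\nu$. At good vertices, $WP^*\le P^*+\nu$. The other vertices have total probability at most $2\cdot4^J\varepsilon_{\rm UG}/\nu$.

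Set $\theta_i=\theta_0$ if $v$ is not good, or if $z_\ell=k-1$ and $\xi_\ell=1$. Otherwise, set $\theta_i=1$. Choose

$$P_i=\theta_i\,[WP^*(y+\xi)+\nu]/(1-\lambda)\le2.$$

At a good vertex, $\theta_0=a^k$ gives $\mathbb E_\xi[\theta_iP^*(y+\xi)]=(1-q+qa)P^*(y)$. Therefore

$$(1-\lambda)\bar P\le(1-q+qa)P^*+2\nu\le(1-\lambda)P^*.$$

At any other vertex, for small $q$,

$$(1-\lambda)\bar P\le\theta_0(1+\nu)\le(1-\lambda)\theta_0/a.$$

Thus $\bar P\le P^*$ everywhere, and so $\gamma_i\ge\theta_i$ for every client. The fraction with $\theta_i<1$ is at most $q/k+2\cdot4^J\varepsilon_{\rm UG}/\nu$. By (10), this meets the claimed bound for small $\varepsilon_{\rm UG}$.

### B. No Case

Fix any powers and put $\sigma_i=(1-\gamma_i)_+$. Here $C$ denotes constants that depend only on $k$ and $\theta_0$.

**Step 1: A balance inequality.** The monotone map $P_i\mapsto(1-\sigma_i)I_i/(1-\lambda)$ does not increase the given powers. Iterating it, as in [21], gives powers with

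$$(1-\lambda)P_i=(1-\sigma_i)I_i.$$

We use these powers from now on. Put

$$F=KW,\qquad c=\frac{\nu}{2\lambda}=\frac{\theta_0}{4(k-1)},\qquad u=\bar P+c\in[c,3].$$

Averaging over the clients at $y$ gives

$$Fu-u=\mathbb E[\sigma_iI_i\mid y]-\lambda\bar P-\mathbb E[\nu_i\mid y].$$

By (5), $\lambda\bar P+\mathbb E[\nu_i\mid y]$ lies between $\lambda u$ and $2\lambda u$. Also $\nu_i\le c$. Hence

$$Fu\ge(1-2\lambda)u,\qquad \lambda u+Fu-u\le\mathbb E[\sigma_i\,Wu(y+\xi)\mid y]. \tag{11}$$

We will divide the second inequality by a smoothed version of $u$.

**Step 2: Choosing the smoothing scale.** In the basis of Lemma 4, write $w$ for the eigenvalue of $W$, $\zeta=w\zeta_K$ for that of $F$, and $t=1-|\zeta|$. Then

$$1-w\le t,\qquad |1-\zeta_K|\le k^2t,\qquad |1-\zeta|\le k^2t.$$

The first inequality of (11), with $\lambda\le q$, gives

$$\sum|\hat u|^2t\le\langle u,u-Fu\rangle\le18q. \tag{12}$$

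We use the pigeonhole argument over scales familiar from regularity lemmas. Let $\eta\le1/4$ be a small power of $1/2$. For each power of two $A\ge1$, define

$$D=k^2A,\qquad B=A^2/\eta,\qquad C_A=80(9k)^DD^23^4,\qquad \tau(A)=\Big(\frac{\eta}{B+\sqrt{C_A}}\Big)^2\le\frac\eta A.$$

Let $A_1=1$, and let $A_{n+1}$ be the least power of two above $\ln(1/\eta)/\tau(A_n)$. The first $1/\eta+1$ terms of this increasing sequence do not depend on $q$. We take $q$ sufficiently small in terms of all of them.

By (12), some band $A_nq<t\le A_{n+1}q$ with $n\le1/\eta$ contributes at most $18\eta q$. Fix $A=A_n$ and $\tau=\tau(A)$, and set

$$T=\lceil\tau/q\rceil\le2\tau/q,\qquad \psi=F^Tu\in[c,3],$$

where $F^T$ is the $T$-th power of $F$. Above the band, $(1-t)^T\le\eta$. Therefore

$$\sum_{t>Aq}|\hat u|^2\,t(1-t)^T\le36\eta q. \tag{13}$$

**Step 3: Properties of $\psi$.** Iterating the first inequality of (11) gives the first bound below. The second follows from (12) and $|1-\zeta^T|^2\le2T|1-\zeta|$:

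$$u\le\psi+12\tau,\qquad \|u-\psi\|^2\le C\tau. \tag{14}$$

Since $|\hat\psi|=(1-t)^T|\hat u|$ and $t(1-t)^T\le1/T$, equations (12) and (13) give

$$\sum|\hat\psi|^2t^2\le18Aq^2+36\eta q/T\le54\eta q^2/\tau.$$

Consequently, with $F^*$ the adjoint of $F$,

$$\|F^*\psi-\psi\|^2+\|W\psi-\psi\|^2\le C\eta q^2/\tau. \tag{15}$$

A degree above $D$ forces $|\zeta|\le e^{-4Aq}<1-Aq$. Hence (6) and (13) bound the high degrees. Lemma 5 bounds the low degrees, because $\psi=Qf$ for some $f$ with $0\le f\le3$. Thus

$$\mathbb E(\Delta\psi^{>D})^2\le C\eta q,\qquad \mathbb E(\Delta\psi^{\le D})^4\le C_Aq^2. \tag{16}$$

Let $y'$ be obtained from $y+\xi$ by a $W$-step, and put $\Delta'\psi=\psi(y')-\psi(y+\xi)$. We claim that

$$\mathbb E\big[|u-\psi|(y')\,(\Delta'\psi)^2\big]\le C\eta q. \tag{17}$$

Define $j_0$ by $2^{-j_0}=Bq$, and split according to the index $j$ of the $W$-step.

The long walks, with $j>j_0$, have total probability $Bq$. Given $j$, the state $y'$ is stationary. By (14), these walks contribute at most $9Bq\|u-\psi\|\le C\eta q$.

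For the short walks, write $1-\varsigma$ for the eigenvalue of $Q^2$. Then

$$\mathbb E[(\Delta'\psi)^2;\,j\le j_0]=2\sum|\hat\psi|^2S,\qquad S=\sum_{j\le j_0}2^{-j}\big[1-(1-\varsigma)^{4^j}\big]\le\min\Big\{t,\frac{2\varsigma}{Bq}\Big\}.$$

The terms with $t>Aq$ total at most $C\eta q$ by (13). If $t\le Aq$, then $1-w\le Aq$. The summand of $1-w$ with $2^{-j}=2Aq$ then forces $(1-\varsigma)^{4^j}\ge1/2$. Hence $\varsigma\le4A^2q^2$ and $S\le8\eta q$. Since $\|\psi\|\le3$ and $|u-\psi|\le3$, this proves (17).

**Step 4: Testing the balance inequality.** Divide the second inequality of (11) by $\psi(y)$ and average:

$$\lambda\,\mathbb E\frac u\psi+\mathbb E\frac{Fu-u}{\psi}\le\mathbb E\Big[\sigma_i\frac{Wu(y+\xi)}{\psi(y)}\Big]. \tag{18}$$

*First term.* By (14), $\mathbb E[u/\psi]\ge1-C\sqrt\eta$.

*Second term.* The states $y$ and $y'$ have the same distribution. Jensen's inequality therefore gives $\mathbb E[F\psi/\psi]=\mathbb E[\psi(y')/\psi(y)]\ge1$. It follows that

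$$\mathbb E\frac{Fu-u}\psi\ge\mathbb E\Big[(u-\psi)(y')\Big(\frac1{\psi(y)}-\frac1{\psi(y')}\Big)\Big].$$

With $Z=\psi(y)-\psi(y')$, we have the identity

$$\frac1{\psi(y)}-\frac1{\psi(y')}=-\frac Z{\psi(y')^2}+\frac{Z^2}{\psi(y)\psi(y')^2}.$$

Here $\mathbb E[Z\mid y']=(F^*\psi-\psi)(y')$. By (14), (15) and Cauchy–Schwarz, the linear part contributes at most $C\sqrt\eta\,q$ in absolute value.

Moreover, $-Z=\Delta\psi^{\le D}+\Delta\psi^{>D}+\Delta'\psi$. By (14), (16) and (17), the absolute contribution of the quadratic part is at most

$$C\big(\|u-\psi\|\sqrt{C_A}\,q+\eta q\big)\le C\eta q.$$

Thus the second term of (18) is at least $-C\sqrt\eta\,q$.

*Right-hand side.* By (14),

$$Wu(y+\xi)\le\psi(y)+12\tau+Z_1+Z_2,$$

where $Z_1=\Delta\psi^{\le D}$ and $Z_2=\Delta\psi^{>D}+(W\psi-\psi)(y+\xi)$. For $q\le\tau$, equations (15) and (16) give $\mathbb EZ_1^4\le C_Aq^2$ and $\mathbb EZ_2^2\le C\eta q$. Now use

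$$0\le\sigma_i\le1,\qquad |Z_1|\le\sqrt\eta+\eta^{-3/2}Z_1^4,\qquad |Z_2|\le\sqrt\eta+\eta^{-1/2}Z_2^2.$$

For $q\le\eta^2/C_A$, the right-hand side of (18) is at most $(1+C\sqrt\eta)\,\mathbb E\sigma_i+C\sqrt\eta\,q$.

Combining the three estimates gives

$$(1+C\sqrt\eta)\,\mathbb E\sigma_i\ge(1-C\sqrt\eta)\lambda-C\sqrt\eta\,q.$$

The ratio $\lambda/q$ is a positive constant that depends only on $k$ and $\theta_0$. Choose $\eta$, then $q$, and finally $\varepsilon_{\rm UG}$ sufficiently small. This yields $\mathbb E\sigma_i\ge(1-\epsilon)\lambda$. ∎
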